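# Spare Relay Hops in Event-triggered Approximate Byzantine Consensus: Tight Error Exponents for Synchronous Updates without Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much accuracy event-triggered Byzantine consensus gains when messages are relayed farther than resilience requires. We consider the multi-hop weighted mean subsequence reduced (MW-MSR) algorithm with relay range $L$, on a directed network that is $(f+1)$-strongly robust with $l\le L$ hops. For synchronous updates without delays, the known error bound is $4N\gamma^{-N}$ times the triggering threshold, where $N$ is the number of normal agents and $\gamma$ bounds the weights from below. We replace this factor by $4\gamma^{-\lceil N/(L-l+1)\rceil}$. Thus one spare hop halves the exponent, however large $l$ and $f$ are. For all fixed $f\ge1$ and $L\ge l$, we construct networks showing that the divisor $L-l+1$ cannot be increased. In this synchronous setting, we obtain the asymptotic worst-case error exponent for equal weights, and the worst-case error up to a constant factor for midpoint weights. We also give an upper bound for asynchronous updates with bounded delays.

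## I. Introduction

Agents in a network often have to agree on a value even though some of them are under attack. In the Byzantine model, an attacked agent may tell each neighbor something different. Mean subsequence reduced (MSR) algorithms deal with up to $f$ such agents by discarding extreme values before averaging. Their success is governed by a graph property known as robustness [1], [2].

Multi-hop communication weakens the required property. Su and Vaidya [3] characterized the graphs that admit iterative Byzantine consensus with a given relay range. Yuan and Ishii [4], [5] developed the multi-hop weighted MSR (MW-MSR) algorithm and the corresponding robustness notions. In a different model with signed messages, Ding [6] studied relays as a means of faster convergence.

A second line of work saves transmissions by letting an agent send its state only when it has moved by more than a threshold $c_0$. This leaves a residual consensus error. For the first one-hop protocol of Wang and Ishii [7], the error is at most $4N\gamma^{-N}c_0$, where $N$ is the number of normal agents and $\gamma$ is a lower bound on the weights. The work closest to ours is [8], where Yuan and Ishii combine event triggering with relays. For synchronous updates they obtain the same expression, and the exponent $N$ does not depend on the relay range.

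In this paper, we determine how far this exponent can be improved. We distinguish the range $l$ at which the network is strongly robust from the range $L\ge l$ that the agents use. Concatenating $l$-hop paths divides the exponent by $\lfloor L/l\rfloor$, which gives nothing until the range is doubled. We prove that the exponent can be divided by
$$p=L-l+1.$$
The key step is a bound on the time needed for the influence of a set of nodes to reach all normal nodes. A single round may reach few new nodes, so we measure progress by a potential function instead.

We then construct matching networks for every $f\ge1$ and $L\ge l$. For fixed $f,l,L$, and synchronous updates without delays, the worst ratio $\rho$ of error to threshold on $n$ nodes is as follows:

- With the equal weights of [8] and in-degrees at most $\Delta<n$, we have $\log\rho=(1+o(1))\frac{L}{L-l+1}\,n\log\Delta$ as $\Delta\to\infty$.
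- With midpoint weights, we have $\rho=\Theta(2^{n/(L-l+1)})$. No weights that treat large and small values symmetrically give a smaller order.

The paper proceeds as follows. Section II describes the model, and Section III gives the algorithm and the graph notions. Section IV proves the upper bounds. Section V presents the worst-case examples, and Section VI concludes.

## II. Preliminaries

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes without self-loops, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. A path consists of distinct nodes, and its number of hops is its number of edges. We write $\mathcal N_i^{q-}$ for the set of nodes having a path of at most $q$ hops to $i$. Paths ending at $i$ are *independent* if no two share a node other than $i$.

Messages travel along all paths of at most $L$ hops, and each consists of a value and its path. A *cover* of a set of messages received by $i$ is a subset of $\mathcal V\setminus\{i\}$ that meets all their paths [3].

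### B. Update Rule

We follow [8]. The nodes are divided into the normal set $\mathcal N$, with $|\mathcal N|=N$, and the adversary set $\mathcal A$. Normal node $i$ has a state $x_i[k]$ and a last transmitted state $\hat x_i[k]$, which obeys
$$
\hat x_i[k+1]=\begin{cases}x_i[k+1]&\text{if }|\hat x_i[k]-x_i[k+1]|>c_0+c_1[k],\\ \hat x_i[k]&\text{otherwise.}\end{cases}\tag{1}
$$
Here $c_0\ge0$, and $c_1[k]\ge0$ vanishes after a finite time. Each normal node updates its state at least once in any $\theta$ consecutive steps.

Node $i$ stores the latest message on each path. If a path $P$ from $j$ to $i$ has only normal nodes, then the value stored at time $k$ is
$$\hat x_j[k-\tau^P[k]],\qquad 0\le\tau^P[k]\le\tau,\tag{2}$$
where $\hat x_j[k]=\hat x_j[0]$ for $k<0$. We take (2) as an assumption on the relay mechanism. Synchronous updates without delays correspond to $\theta=1$ and $\tau=0$.

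### C. Threat Model

**Definition 2.1.** A set $\mathcal F\subseteq\mathcal V$ is *$f$-total* if $|\mathcal F|\le f$. It is *$f$-local in $q$ hops* if $|\mathcal N_i^{q-}\cap\mathcal F|\le f$ for every $i\notin\mathcal F$.

In the $f$-total model, $\mathcal A$ is $f$-total. In the $f$-local model, it is $f$-local in $L$ hops, and hence in $l$ hops. The adversaries are Byzantine: on each path containing one of them, the value may be arbitrary or missing. As in [3], [8], they cannot alter the path recorded in a message.

### D. Resilient Consensus

**Definition 2.2.** The normal nodes reach *resilient consensus at the error level $c$* if the following hold for all admissible adversaries and all initial values:

1. Safety: the normal states stay in a bounded interval determined by the initial normal values.
2. Agreement: $\limsup_{k\to\infty}|x_i[k]-x_j[k]|\le c$ for all $i,j\in\mathcal N$.

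## III. Event-triggered Algorithm and Graph Notions

### A. Event-triggered MW-MSR Algorithm

A normal node $i$ that does not update at time $k$ keeps its state. One that updates proceeds as follows. In both cases it then applies (1).

**Algorithm 1 (MW-MSR).**

1. Sort the messages with values above $x_i[k]$ in decreasing order. Remove the longest initial segment that has a cover of at most $f$ nodes.
2. Do the same for the messages with values below $x_i[k]$, sorted in increasing order.
3. Let $\mathcal D_i[k]$ be the multiset consisting of the remaining values and $x_i[k]$. Set $x_i[k+1]$ to a convex combination of $\mathcal D_i[k]$.

Our results hold however ties are broken. For the upper bound, we assume that a largest and a smallest element of $\mathcal D_i[k]$ each have weight at least $\gamma\in(0,1/2]$. Two choices are of particular interest.

- *Equal weights* are used in [8]. If in-degrees are at most $\Delta$, then $|\mathcal D_i[k]|\le(\Delta+1)^L$, so we can take $\gamma=(\Delta+1)^{-L}$.
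- *Midpoint weights* average the largest and smallest elements, as in the classical rule of [9]. Here $\gamma=1/2$.

Both choices are *symmetric*, meaning that the $j$th largest and $j$th smallest elements have the same weight for every $j$.

The following lemma, together with its mirror image for small values, describes the effect of the removal steps.

**Lemma 3.1.**

(i) If $y\ge x_i[k]$ and the messages with values above $y$ have a cover of at most $f$ nodes, then $\max\mathcal D_i[k]\le y$.

(ii) If some set of messages with values at least $y$ has no cover of at most $f$ nodes, then $\max\mathcal D_i[k]\ge y$.

*Proof:* In (i), these messages form an initial segment in step 1, so they are removed. Part (ii) is clear if $x_i[k]\ge y$. Otherwise all the given messages are considered in step 1, which cannot remove all of them. ∎

### B. Strongly Robust Graphs and Propagation

**Definition 3.1** ([8]). A graph is *$(f+1)$-robust with $l$ hops* if, for any two nonempty disjoint node sets, one of them contains a node with $f+1$ independent paths of at most $l$ hops starting outside that set. The graph $\mathcal G$ is *$(f+1)$-strongly robust with $l$ hops* if this property holds after deleting any $f$-total set (in the $f$-total model) or any set that is $f$-local in $l$ hops (in the $f$-local model).

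The next notion combines the propagation of [2] with the length-restricted cuts of [3]. Let $\mathcal G_{\mathcal N}$ be the subgraph induced by the normal nodes.

**Definition 3.2.** For $S\subseteq\mathcal N$, the set $\Gamma_q(S)$ consists of $S$ and all nodes $v\in\mathcal N\setminus S$ with the following property: for every $F\subseteq\mathcal N\setminus\{v\}$ with $|F|\le f$, some path of at most $q$ hops from $S$ to $v$ in $\mathcal G_{\mathcal N}$ contains no node of $F$.

We call $S$ *$l$-spreading* if $\Gamma_l(U)\ne U$ whenever $S\subseteq U\subsetneq\mathcal N$.

Every superset of an $l$-spreading set is $l$-spreading. We need two further facts.

**Lemma 3.2.**

(i) If $\mathcal G_{\mathcal N}$ is $(f+1)$-robust with $l$ hops and $S\cup S'=\mathcal N$, then $S$ or $S'$ is $l$-spreading.

(ii) Let $S$ be $l$-spreading and $S\subseteq U\subsetneq\mathcal N$. If $C\subseteq U$ contains the tail of every edge of $\mathcal G_{\mathcal N}$ leaving $U$, then $|C|\ge f+1$.

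*Proof:* (i) Otherwise there are proper subsets $U\supseteq S$ and $U'\supseteq S'$ of $\mathcal N$ fixed by $\Gamma_l$. Their complements are nonempty and disjoint. Hence one of them, say $\mathcal N\setminus U$, contains a node with $f+1$ independent paths of at most $l$ hops from $U$. This node belongs to $\Gamma_l(U)$, a contradiction.

(ii) Take $v\in\Gamma_l(U)\setminus U$. The set $C$ excludes $v$ and meets every path from $U$ to $v$. ∎

## IV. Consensus Analysis

In this section, we first bound the propagation time and then derive the error bound. Put
$$r=L-l,\qquad p=r+1,\qquad T=\max\Big\{1,\Big\lceil\frac{N-f-l}{p}\Big\rceil\Big\}.$$

### A. Propagation Time with Spare Hops

**Theorem 4.1.** If $S_0$ is $l$-spreading and $S_{t+1}=\Gamma_L(S_t)$, then $S_T=\mathcal N$.

*Proof:* All edges and paths in this proof belong to $\mathcal G_{\mathcal N}$. The sets $S_t$ grow strictly until they equal $\mathcal N$. Let $t^*$ be the first index with $S_{t^*}=\mathcal N$. We may assume $t^*\ge2$. Fix a node $z\notin S_{t^*-1}$.

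*Step 1: The potential.* A *schedule* is a pair of integer functions $a,b$ on $\mathcal N$ such that $a(z)=r+1$ and
$$0\le a(u)\le r+1,\qquad \min\{a(u),r\}\le b(u)\le r\qquad\text{for every node }u,\tag{3}$$
$$a(w)\le b(u)+1\qquad\text{for every edge }(u,w).\tag{4}$$
Its *cost* is $\sum_u(b(u)-a(u)+1)$. Nodes with $a(u)=r+1$ contribute zero.

One may picture a signal that arrives at $u$ at time $a(u)$ and is held there until time $b(u)$, at unit cost per time step. This is a cut in a time-expanded network, a device due to Ford and Fulkerson [10]. Its use here was suggested by the role of such networks in generic controllability [11].

For $S\not\ni z$, let $\Phi(S)$ be the least cost of a schedule with $a=0$ on $S$. Such schedules exist: take $b=r$ everywhere, $a=0$ on $S$, and $a=r+1$ elsewhere.

*Step 2: Each round raises the potential by at least $p$.* We claim that if $S$ is $l$-spreading and $z\notin\Gamma_L(S)$, then
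$$\Phi(\Gamma_L(S))\ge\Phi(S)+p.\tag{5}$$
For $\sigma=0,\dots,r+1$, let $\phi(\sigma)$ be the least cost of a schedule with $a=0$ on $S$ and $a\le\sigma$ on $\Gamma_L(S)$. Then $\phi(0)=\Phi(\Gamma_L(S))$ and $\phi(r+1)=\Phi(S)$. It therefore suffices to prove $\phi(\sigma+1)\le\phi(\sigma)-1$ for $0\le\sigma\le r$.

Take a schedule attaining $\phi(\sigma)$, and let $U=\{u:a(u)\le r\}$. This set contains $\Gamma_L(S)$ but not $z$, so there is a node $v\in\Gamma_l(U)\setminus U$. Since $v\notin\Gamma_L(S)$, there is a set $F\not\ni v$ with $|F|\le f$ and
$$\delta(v)>L.\tag{6}$$
Here $\delta(u)$ is the least number of hops of a path from $S$ to $u$ avoiding $F$. It is infinite if no such path exists, in particular on $F$. Define
$$Y=\{u\in U:\delta(u)\le a(u)\},\qquad X=\{u\in U\setminus Y:b(u)=r\}.$$
Note that $Y\cap F=\emptyset$ and $S\subseteq Y\cup F$.

We first show that
$$|X|>|F\cap U|.\tag{7}$$
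Otherwise $X\cup(F\setminus U)$ has at most $f$ nodes and excludes $v$. Since $v\in\Gamma_l(U)$, some path of at most $l$ hops from $U$ to $v$ avoids this set. Let $u$ be its last node in $U$. The next node has $a=r+1$, so (4) gives $b(u)=r$. As $u\notin X$, we have $u\in Y$ and thus $\delta(u)\le r$. The rest of the path lies outside $U$ and therefore avoids $F$. Hence $\delta(v)\le r+l=L$, contradicting (6).

Now define
$$
a'(u)=\begin{cases}a(u)&u\in Y\cup F,\\ \min\{a(u)+1,r+1\}&\text{otherwise,}\end{cases}
\qquad
b'(u)=\begin{cases}b(u)&u\in Y,\\ \min\{b(u)+1,r\}&\text{otherwise.}\end{cases}
$$
These functions satisfy (3) and $a'(z)=r+1$. Moreover, $a'=0$ on $S$ and $a'\le\sigma+1$ on $\Gamma_L(S)$. We check (4) for an edge $(u,w)$.

- If $u\notin Y$, then $a'(w)\le\min\{b(u)+2,r+1\}=b'(u)+1$.
- If $u\in Y$ and $a'(w)=a(w)$, the inequality is unchanged.
- If $u\in Y$ and $a'(w)=a(w)+1$, then $w\in U\setminus(Y\cup F)$. Hence $a'(w)\le\delta(w)\le\delta(u)+1\le a(u)+1\le b'(u)+1$.

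Thus $(a',b')$ is a schedule admissible for $\phi(\sigma+1)$. The function $b$ has increased by one at exactly $|U\setminus Y|-|X|$ nodes, and $a$ at exactly $|U\setminus Y|-|F\cap U|$ nodes. The cost therefore changes by $|F\cap U|-|X|$, which is at most $-1$ by (7). This proves (5).

*Step 3: The initial potential.* Take a schedule with $a=0$ on $S_0$. For $0\le j\le r$, let $C_j=\{u:a(u)\le j\le b(u)\}$, so that the cost equals $\sum_j|C_j|$.

The set $\{u:a(u)\le j\}$ contains $S_0$ but not $z$. By (4), every edge leaving it has its tail in $C_j$. Lemma 3.2(ii) gives $|C_j|\ge f+1$, and so
$$\Phi(S_0)\ge(f+1)p.\tag{8}$$

*Step 4: The final potential.* Let $S=S_{t^*-2}$. Since $z\notin\Gamma_L(S)$, there is a set $F\not\ni z$ with $|F|\le f$ and $\delta(z)>L$, where $\delta$ is defined from $S$ and $F$ as before.

The number $\delta(z)$ is finite. Otherwise $U=F\cup\{u:\delta(u)<\infty\}$ and $C=F$ would contradict Lemma 3.2(ii). A shortest path to $z$ thus contains $l+1$ nodes at the distances $r+1,\dots,L+1$.

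Set $(a,b)=(0,r)$ on $F$ and $(a,b)=(\min\{\delta,r+1\},\min\{\delta,r\})$ elsewhere. This is a schedule with $a=0$ on $S$. Each node of $F$ costs $r+1$, the $l+1$ nodes just found cost zero, and every other node costs at most one. Hence
$$\Phi(S_{t^*-2})\le N-l-1+fr.\tag{9}$$

Finally, apply (5) to $S_0,\dots,S_{t^*-3}$. With (8) and (9), we get
$$(f+1)p+(t^*-2)p\le N-l-1+fr.$$
This is $(t^*-1)p\le N-f-l-1$, which implies $t^*\le T$. ∎

### B. The Consensus Error

Let $\overline x[k]$ and $\underline x[k]$ be the maximum and minimum of $x_i[k],\hat x_i[k],\dots,\hat x_i[k-\tau]$ over all $i\in\mathcal N$. Put $V[k]=\overline x[k]-\underline x[k]$. We can now state the main upper bound.

**Theorem 4.2.** Under the $f$-total or $f$-local Byzantine model, let $\mathcal G$ be $(f+1)$-strongly robust with $l$ hops. Suppose that the normal nodes run the event-triggered MW-MSR algorithm with relay range $L\ge l$, weight bound $\gamma$, and delay bound (2). Then they reach resilient consensus at the error level
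$$c=4\gamma^{-H}c_0,\qquad H=T(\theta+\tau)+\tau,$$
with safety interval $[\underline x[0],\overline x[0]]$.

*Proof:* Messages to a normal node $i$ with values outside $[\underline x[k],\overline x[k]]$ are covered by $\mathcal A\cap\mathcal N_i^{L-}$. By Lemma 3.1(i), $\mathcal D_i[k]$ lies in this interval. With (1), it follows that $\overline x[k]$ is nonincreasing and $\underline x[k]$ is nondecreasing. This proves safety.

For agreement, we adapt the contraction argument of [2]. Choose $k_0$ so large that $|\hat x_i[k]-x_i[k]|\le c_0$ for all $k\ge k_0$ and $i\in\mathcal N$. Translate the values so that $\underline x[k_0]=0$, and write $V=V[k_0]$.

By Lemma 3.2(i), one of the sets $\{i\in\mathcal N:x_i[k_0]\ge V/2\}$ and $\{i\in\mathcal N:x_i[k_0]\le V/2\}$ is $l$-spreading. By symmetry, we may assume that it is the first. Call it $S_0$, and let $S_{t+1}=\Gamma_L(S_t)$. Define
$$y(k)=\gamma^{k-k_0}\frac V2-\frac{\gamma c_0}{1-\gamma}.$$
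This sequence is nonincreasing and satisfies $y(k+1)=\gamma(y(k)-c_0)$. All retained values are nonnegative from time $k_0$ on. Hence, at an update,
$$\max\mathcal D_i[k]\ge y(k)-c_0\quad\Longrightarrow\quad x_i[k+1]\ge y(k+1).\tag{10}$$
Since $x_i[k]\in\mathcal D_i[k]$, the inequality $x_i[k]\ge y(k)$ persists once it holds, whether or not $i$ updates.

Let $k_t=k_0+t(\theta+\tau)$. We show by induction that
$$x_i[k]\ge y(k)\qquad\text{for all }i\in S_t\text{ and }k\ge k_t.\tag{11}$$
The case $t=0$ follows from persistence. A node $i\in S_{t+1}\setminus S_t$ updates at some time $k$ with $k_t+\tau\le k<k_{t+1}$. By (2) and (11), its messages from $S_t$ along normal paths have values at least $y(k)-c_0$. By Definition 3.2, they have no cover of at most $f$ nodes. Lemma 3.1(ii), (10), and persistence complete the induction.

Theorem 4.1 gives $S_T=\mathcal N$. Since $k_0+H=k_T+\tau$, we obtain
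$$\underline x[k_0+H]\ge y(k_0+H)-c_0\ge\gamma^HV/2-2c_0.$$
Therefore
$$V[k_0+H]\le(1-\gamma^H/2)V[k_0]+2c_0.$$
This holds for all large $k_0$, and $V[k]$ is nonincreasing. Its limit is thus at most $4\gamma^{-H}c_0$. ∎

For $\tau=0$, the theorem replaces the bound $4N\theta\gamma^{-N\theta}c_0$ of [8] by $4\gamma^{-T\theta}c_0$, where $T\le\lceil N/p\rceil$. The bound in [8] is also stated for $\tau>0$, with no dependence on $\tau$. We neither use nor establish that independence.

## V. Worst-case Examples

In this section, we show that the divisor $p$ is optimal. Fix integers
$$f\ge1,\quad 1\le l\le L,\quad m\ge1,\quad d\ge L+3f+1,\quad n\ge mp+d+n_0,\tag{12}$$
where $n_0=(f+3)(L+3)$. We use the familiar fact that influence decays exponentially along a directed chain whose nodes are all pulled the other way. The new task is to build each stage of the chain from only $p$ nodes, while preventing $L$-hop messages from skipping a stage.

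### A. Construction of the Networks

The graph $\mathcal G^*$ has four parts. Some of its nodes are assigned a *level*.

*1) Core.* Take a complete directed graph on $3f+1$ nodes. A set $\mathcal B$ of $f$ core nodes has edges to all other nodes of $\mathcal G^*$. The remaining $2f+1$ core nodes have level 0.

*2) Tracks.* A track is a directed path that starts at a level-0 node, at position 0, and continues through new nodes at positions $1,2,\dots$. Some new nodes are *active*, and the rest are *passive*. Certain level-0 nodes that do not start a track are *hubs*, and each hub has an edge to every active node.

- *Case $p\ge l$.* Use $f$ hubs and one track of length $mp$. For $t=1,\dots,m$, the nodes at positions $(t-1)p+l,\dots,tp$ are active and have level $t$.
- *Case $p<l$.* Use $f-1$ hubs and two disjoint tracks of length $\lceil m/2\rceil p+l$, starting at $w_{-1}$ and $w_0$. For $t=1,\dots,m$, the node $w_t$ lying $p$ positions after $w_{t-2}$ on its track is active and has level $t$. It receives a *cross edge* from the node lying $l-1$ positions after $w_{t-1}$ on the other track.

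At this stage, each active node has exactly $f+1$ in-neighbors outside $\mathcal B$. Let $w^*$ be the last active node, that is, the node at position $mp$ or the node $w_m$, respectively.

*3) Buffer.* Add $L$ layers of $f+1$ nodes each, all of level $m$. Each node in the first layer has the same in-neighbors as $w^*$. Each node in a later layer receives edges from the whole preceding layer.

*4) Clique.* Add a complete directed graph $\mathcal K$ on $d$ nodes. Each of its nodes receives edges from the whole last layer and has edges to all active, passive, and buffer nodes.

At most $(3f+1)+(mp+2L+1)+(f+1)L+d\le n$ nodes have been used. We reach exactly $n$ by extending a track with passive nodes, which also receive edges from $\mathcal B$ and $\mathcal K$. All in-degrees are at most $d+2f+1$.

**Lemma 5.1.** The graph $\mathcal G^*$ is $(f+1)$-strongly robust with $l$ hops under both threat models.

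*Proof:* Order the nodes as follows: the core, the active nodes by level and position, the buffer by layer, $\mathcal K$, and the passive nodes.

Each node outside the core has $f+1$ independent paths of at most $l$ hops that start at earlier nodes and avoid $\mathcal B$:

- If $p\ge l$, an active node uses the hubs and the track from the preceding active node, or from position 0.
- If $p<l$, node $w_t$ uses the hubs, the $p$ hops from $w_{t-2}$, and the $l$ hops from $w_{t-1}$ that end with its cross edge.
- A first-layer node uses the paths of $w^*$ with the last node replaced.
- All other nodes have $f+1$ earlier in-neighbors outside $\mathcal B$.

Adding the edges from $\mathcal B$ gives $2f+1$ independent paths from earlier nodes.

Let $\mathcal F\ne\mathcal V$ be $f$-local in $l$ hops, which includes the $f$-total case. After $\mathcal F$ is deleted, each remaining node outside the core keeps at least $f+1$ of these paths. The earliest remaining node is therefore in the core. Applying $f$-locality at that node shows that at least $2f+1$ core nodes remain.

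Of any two nonempty disjoint sets of remaining nodes, one misses at least $f+1$ remaining core nodes. Consider its earliest node. If this node is in the core, it has $f+1$ in-neighbors outside the set. Otherwise its $f+1$ surviving paths start outside the set. ∎

Let the *skeleton* be $\mathcal G^*$ with $\mathcal B$ and $\mathcal K$ deleted. Its in-degrees are at most $2f$, and a passive node has only one in-neighbor in it. Because the buffer has $L$ layers, we have the following property:

**(P)** A path of at most $L$ hops that avoids $\mathcal B$ and starts at a node of level less than $m$ lies in the skeleton.

**Lemma 5.2.** For each node $u$ of level $t\ge2$, there is a set $F_u\not\ni u$ of $f$ nodes that meets every skeleton path of at most $L$ hops from a node of level at most $t-2$ to $u$.

*Proof:* Let $F_u$ consist of the hubs, together with $w_{t-2}$ if $p<l$. Consider a skeleton path from a node of level at most $t-2$ to $u$ that avoids $F_u$. We show that it has at least $L+1$ hops.

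Discard everything before its last core node and after its first buffer node, if it has such nodes. It now starts on a track and ends at an active node of level $t$ or in the first layer. Each edge before the last is a track edge or a cross edge.

A track edge raises the position by one. A cross edge does not raise it, since $w_s$ has position $\lceil s/2\rceil p$ and $p\le l-1$ in that case.

If $p\ge l$, the path starts at position at most $(t-2)p$. Its next-to-last node has position at least $(t-1)p+l-1$. Hence it has at least $p+l=L+1$ hops.

If $p<l$, let $j$ be the position of $w_{t-1}$. The path starts at some $w_s$ with $s\le t-3$, and so at position at most $j-p$. The nodes strictly between $w_{t-2}$ and $w_t$ are passive, so the path cannot reach the track predecessor of $w_t$. Its next-to-last node is therefore the tail of the cross edge, at position $j+l-1$. Again it has at least $p+l$ hops. ∎

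### B. Lower Bounds

**Theorem 5.1.** Assume (12) and $c_0>0$. Run the event-triggered MW-MSR algorithm with range $L$ on $\mathcal G^*$, with $\mathcal A=\mathcal B$. Let
$$\kappa=\Big(\frac{2f+1}{d-f-L}\Big)^{L}\ \text{ for equal weights},\qquad \kappa=\frac12\ \text{ for arbitrary symmetric weights}.$$
There are initial values and an attack for which two normal states differ by $\kappa^{-m}c_0$ at all times. This holds for all update times, all delays satisfying (2), and all $c_1[k]$.

*Proof:* Put $h_t=\kappa^{t-m}c_0$. Start the level-0 nodes at $x=\hat x=h_0$ and all other normal nodes at $x=\hat x=0$. The nodes in $\mathcal B$ give the value 0 to every message that they send or relay. We prove by induction on time that:

- level-0 nodes have $x=\hat x=h_0$;
- nodes of level $t\ge1$ have $x,\hat x\in[0,h_t]$, with $\hat x=0$ if $t=m$;
- passive nodes and nodes of $\mathcal K$ have $x=\hat x=0$.

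Suppose that this holds up to time $k$. Every nonzero message avoids $\mathcal B$ and starts at a level less than $m$. By (P), its path lies in the skeleton.

The nodes of $\mathcal K$ thus receive only zeros. At a passive node, the nonzero messages are covered by its track predecessor. No edge enters the core, so at a level-0 node the messages different from $h_0$ are covered by $\mathcal B$. By Lemma 3.1(i), all these nodes keep their values.

Now let a node $u$ of level $t\ge1$ update. Messages above $h_{t-1}$ come from levels at most $t-2$, and there are none if $t=1$. Lemmas 5.2 and 3.1(i) show that $\mathcal D_u[k]$ lies in $[0,h_{t-1}]$.

By the in-degree bound for the skeleton, $\mathcal D_u[k]$ has at most $\sum_{j=0}^L(2f)^j\le(2f+1)^L$ nonzero elements.

Zero values can be removed only in step 2 of Algorithm 1, and the messages removed there have a cover of at most $f$ nodes. At least $(d-f-L)^L$ paths consist of $L$ nodes of $\mathcal K$ outside this cover, followed by $u$. Hence $\mathcal D_u[k]$ has at least $(d-f-L)^L\ge(2f+1)^L$ zeros.

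With equal weights, the nonzero elements therefore have total weight at most $\kappa$. They also lie in the upper half of the sorted list, so symmetric weights give them at most $1/2$. In either case,
$$x_u[k+1]\le\kappa h_{t-1}=h_t.$$
By (1), $\hat x_u[k+1]\in[0,h_t]$. If $t=m$, then $h_t=c_0$, so no event occurs and $\hat x_u$ remains 0. This completes the induction.

A level-0 node and a node of $\mathcal K$ thus always differ by $h_0=\kappa^{-m}c_0$. ∎

The same networks limit algorithms other than MW-MSR. Consider any synchronous algorithm without delays in which nodes send their current states over at most $L$ hops at each step. Suppose that each next state is a function of the node's current state and current messages. This function may depend on the node, the time, and the whole graph. Call the algorithm *valid* if, for all states and all $f$-total adversaries, each next normal state lies within the range of the current normal states.

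**Proposition 5.1.** On $\mathcal G^*$, every valid algorithm has an execution in which the range of the normal states is $[0,1]$ at all times $0,\dots,m-1$.

*Proof:* Use the initial values and attack above, with $h_0=1$. Suppose that the messages differing from a node's own state have a cover of at most $f$ nodes. The node could have the same view if that cover were Byzantine and all other nodes shared its state. Validity therefore forces it to keep its state.

This applies at all times to the level-0 nodes. Suppose that at time $k\le m-2$ only nodes of level at most $k$ have nonzero normal states. By (P) and Lemma 5.2, the observation also applies to $\mathcal K$, the passive nodes, and all nodes of level at least $k+2$. By induction, $\mathcal K$ is still at 0 at time $m-1$. ∎

For fixed $f,l,L$, we can take $d=L+3f+1$ and $m=N/p-O(1)$. Time-triggered MW-MSR shrinks the range within $T$ steps, by the proof of Theorem 4.2 with $c_0=0$. Thus $T$ is optimal among valid algorithms up to an additive constant.

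### C. The Worst-case Error for Different Relay Ranges

**Corollary 5.1.** Fix $f\ge1$ and $L\ge l\ge1$, and let $\theta=1$, $\tau=0$, and $c_0>0$. Under either threat model, let $\rho$ be the supremum of
$$\frac1{c_0}\limsup_{k\to\infty}\max_{i,j\in\mathcal N}|x_i[k]-x_j[k]|$$
over all executions on $n$-node directed graphs that are $(f+1)$-strongly robust with $l$ hops.

(i) For equal weights and graphs with in-degrees at most $\Delta<n$,
$$\log\rho=(1+o(1))\,\frac{L}{L-l+1}\,n\log\Delta$$
as $\Delta\to\infty$, uniformly in $n$.

(ii) For midpoint weights, $\rho=\Theta(2^{n/(L-l+1)})$ as $n\to\infty$. For every choice of symmetric weights, $\rho=\Omega(2^{n/(L-l+1)})$.

*Proof:* The upper bounds follow from Theorem 4.2, with $T\le n/p+1$ and $\gamma=(\Delta+1)^{-L}$ or $\gamma=1/2$.

For the lower bounds, apply Lemma 5.1 and Theorem 5.1 with $m=\lfloor(n-d-n_0)/p\rfloor$. In (i), take $d=\lfloor\Delta/\log\Delta\rfloor$. For large $\Delta$, both (12) and the degree bound hold, and
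$$m=(1-o(1))\,n/p,\qquad \log(1/\kappa)=(1-o(1))\,L\log\Delta.$$
In (ii), take $d=L+3f+1$, which gives $m=n/p-O(1)$. ∎

With equal weights, an extra hop has two opposing effects: it shortens the propagation time, but it also spreads the weight over more paths. Table I shows the balance for $l=4$. Concatenating paths gives bounds that deteriorate until $L=8$, whereas the true exponent falls with the first spare hop. For $l=1$ the two effects cancel, and the coefficient equals 1 for every fixed $L$.

**Table I.** Coefficient of $n\log\Delta$ in $\log\rho$, for equal weights and $l=4$.

| Relay range $L$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Upper bound from [8] | 4 | 5 | 6 | 7 | 8 |
| Upper bound by concatenating paths | 4 | 5 | 6 | 7 | 4 |
| Exact value (Corollary 5.1) | 4 | 2.5 | 2 | 1.75 | 1.6 |

## VI. Conclusion

We have shown that relaying over $L$ hops in a network that is strongly robust with $l$ hops divides the number of propagation rounds, and hence the exponent in the error bound, by $L-l+1$. For $f\ge1$ and synchronous updates without delays, our directed examples show that this divisor is optimal. With midpoint weights, one spare hop reduces the worst ratio of error to threshold to its square root, up to a constant factor. The price is the additional relayed data. We have not determined the best divisor for undirected networks, and we do not claim that the dependence of Theorem 4.2 on $\theta$ and $\tau$ is tight.
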